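# A Reflection Approach to Minimax Lower Bounds for Federated Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short proofs of the minimax lower bounds that Vo, Bhattacharyya, Lee and Leong (2022) stated for CausalRFF, a federated causal model built on random Fourier features. Their main bound concerns the model with a latent confounder. We observe that reflecting the confounder about its mean makes two opposite parameter vectors generate the same data. The triangle inequality then gives the exact minimax risk on every ball centered at the origin, and the published bound follows at every sample size. This argument uses no packing, divergence estimate or information inequality. The two auxiliary bounds follow, with better rates, from a single calculation in which one sign is changed at a time. We also show that the main bound survives when the symmetry is removed.

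## 1 Introduction

Anyone who fits a causal model across several data sources faces questions of accuracy: *How well can its parameters be recovered? How much do the records at one site reveal about another? What is lost when the confounder is hidden?* Vo et al. (2022) studied these questions for CausalRFF, in which each source has its own Fourier coefficients and borrows from the others through transfer factors. They stated a minimax lower bound for the model with a latent confounder (their Lemma 1), and two more for auxiliary regressions (their Lemma 2).

Their proof of the first bound builds a product of packings and bounds the divergence between two mixture distributions by a sum of four terms. It then estimates each term, applies Fano's inequality and tunes a radius. The scheme is repeated for each auxiliary bound. The question of this paper is: How much of that work do the bounds require?

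We make three contributions:

- We prove the main bound using two parameter vectors and the triangle inequality. The proof gives the exact risk. It does not need the sample size condition imposed in the last step of the original proof.
- We derive both auxiliary bounds from one regression inequality, which we prove in full. The only outside result it uses is Pinsker's inequality.
- We check that the main bound is not merely a consequence of an ambiguous sign. It holds for any rule that assigns one parameter to each distribution of the full model. Under the original sample size condition, it also holds when the confounders are observed.

## 2 Related Work

**On the bounds for CausalRFF:** The only earlier proof we know is that of Vo et al. (2022, Appendices G–I), whose Fano calculation reappears in Vo, Lee and Leong (2023). One step of it needs repair. The separation of the product packing is computed as if distinct points differed in every block, although they may differ in only one. Our proofs use no step of that argument and confirm the stated inequalities, including their constants.

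**On symmetries of latent variable models:** It is well known that a transformation preserving the latent prior can obstruct identification; see Khemakhem et al. (2020). Gundersen et al. (2020) note the rotational ambiguity in latent variable models with random Fourier features. Rissanen and Marttinen (2021) examine the consistency of causal estimates from deep latent variable models. Our observation is that in CausalRFF such a symmetry sends certain parameters to their negatives. The simplest case of the two-point method of Le Cam (1973) then determines the risk.

**On lower bounds for regression:** Changing one sign at a time is the method of Assouad (1983); see also Tsybakov (2009, Chapter 2). Arias-Castro et al. (2013) sum coordinatewise Pinsker bounds against the total squared norm of the design, as we do. Lower bounds for generalized linear models are given by Chen et al. (2016) and, for squared loss and arbitrary fixed designs, by Lee and Courtade (2020). Our regression inequality is a routine instance of these ideas, and we claim no novelty for it. We include its proof because we need unsquared loss and explicit constants.

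## 3 The Model

This section fixes the notation, recalls the models from Appendices G and H of Vo et al. (2022), and states the bounds to be proved.

### 3.1 Problem Description

**Sources and features.** There are $m$ sources. Source $s$ holds $n_s\ge1$ records $(w_i^s,y_i^s,x_i^s)$, each consisting of a binary treatment, a real outcome and a proxy in $\mathbb R^{d_x}$. All records are independent. Given frequencies $\omega_1,\dots,\omega_B$, the feature map of Rahimi and Recht (2007) is

$$
\phi(u)=B^{-1/2}\big(\cos\omega_1^\top u,\dots,\cos\omega_B^\top u,\ \sin\omega_1^\top u,\dots,\sin\omega_B^\top u\big)^\top .
$$

Thus $\|\phi(u)\|_2=1$. Each input space has its own fixed list of frequencies.

**Transfer factors.** The factors $\lambda^{s,v},\gamma^{s,v},\eta^{s,v}\in[0,1]$ are fixed, and we set them equal to $1$ when $s=v$. Write

$$
\Phi_\lambda^s(u)=\big(\lambda^{s,1}\phi(u),\dots,\lambda^{s,m}\phi(u)\big)\in\mathbb R^{2mB},
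\qquad
K_\lambda=\sum_s n_s\sum_v(\lambda^{s,v})^2,
$$

and likewise for $\gamma$ and $\eta$. Whatever the inputs, $K_\lambda$ is the sum of $\|\Phi_\lambda^s\|_2^2$ over all records. Estimators may use the frequencies, the factors and the pooled data.

### 3.2 The Structural Equations

**The latent model.** The parameter $\theta$ has a block $\theta_c^v\in\mathbb R^{2B}$ for each source $v$ and each label $c\in\{w,y0,y1,x1,\dots,xd_x\}$. Put

$$
f_c^s(z)=\sum_v\lambda^{s,v}(\theta_c^v)^\top\phi(z).
$$

A record at source $s$ is generated from an unobserved confounder $z\sim\mathsf N(\mu,\sigma_z^2I)$ by

$$
\begin{aligned}
w&=\mathbf 1\big[\varphi(f_w^s(z))>\epsilon_w\big],\\
y&=(1-w)f_{y0}^s(z)+wf_{y1}^s(z)+\epsilon_y,\\
x_k&=f_{xk}^s(z)+\epsilon_k\qquad(1\le k\le d_x).
\end{aligned}
\tag{1}
$$

Here $\varphi$ is the logistic function. The noises $\epsilon_w\sim\mathsf U[0,1]$, $\epsilon_y\sim\mathsf N(0,\sigma_y^2)$ and $\epsilon_k\sim\mathsf N(0,\sigma_x^2)$ are independent of one another and of $z$. The original proof takes $\mu=0$; we allow any $\mu$.

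**The auxiliary models.** These have parameters $\psi\in\mathbb R^{2mB}$ and $\beta=(\beta_0,\beta_1)\in\mathbb R^{4mB}$:

$$
w\mid x\sim\mathsf{Bern}\big(\varphi(\psi^\top\Phi_\gamma^s(x))\big),
\qquad
y\mid x,w\sim\mathsf N\big(((1-w)\beta_0+w\beta_1)^\top\Phi_\eta^s(x),\ \sigma^2\big).
\tag{2}
$$

In each model, the conditioning variables are either fixed or drawn from a law that does not depend on the parameter.

### 3.3 The Bounds of Interest

Let $P_\theta$ be the law of the observed data. For $0<r\le\infty$, define

$$
R_\theta(r)=\inf_{\hat\theta}\ \sup_{\|\theta\|_2\le r}\ \mathbb E_\theta\|\hat\theta-\theta\|_2 ,
$$

and define $R_\psi(r)$ and $R_\beta(r)$ in the same way. With $L=\log(2\sqrt m)$, the lower bounds of Vo et al. (2022) are

$$
b_\theta=\frac{\sqrt{m(d_x+3)}\,L}{64\sqrt B\,\sum_s n_s\big(\sum_v\lambda^{s,v}\big)^2},
$$

$$
b_\psi=\frac{mL}{256\sum_s n_s\sum_v\gamma^{s,v}},
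\qquad
b_\beta=\frac{\sigma}{2^{9/2}}\left(\frac{mL}{B\sum_s n_s\big(\sum_v\eta^{s,v}\big)^2}\right)^{1/2}.
$$

Their statements put no restriction on the parameters, which corresponds to $r=\infty$. Their proofs draw each block from a ball of radius $16b_\theta$, $16b_\psi$ or $2^{7/2}b_\beta$, respectively. We obtain each bound $b$ already at $r=2b$. Our results therefore cover both the unrestricted model and those bounded classes.

## 4 The Minimax Lower Bounds

Lemmas 1 and 2 are numbered as in the original paper and imply the results of the same names. Lemma 3 is a supplement and is not used in their proofs.

### 4.1 Distributions Involving the Latent Confounder

**Lemma 1 (Hidden confounder).** *In model (1), for all sample sizes, transfer factors and noise levels,*

$$
R_\theta(r)=r\qquad(0<r\le\infty).
$$

*In particular, $R_\theta(r)\ge b_\theta$ whenever $r\ge b_\theta$.*

In the worst case, then, no estimator improves on the constant guess $0$. The published inequality is true, but its decay in $n_s$ is not a rate at which $\theta$ can be learned. This is no obstacle to estimating treatment effects, since the reflection behind the lemma leaves them unchanged. Appendix A gives the proof.

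### 4.2 Auxiliary Distributions

**Lemma 2 (Observed variables only).** *In the models (2), for $0<r\le\infty$,*

$$
\textbf{(i)}\quad R_\psi(r)\ge\min\Big\{\frac r2,\ \frac{mB}{\sqrt{K_\gamma}}\Big\},
\qquad
\textbf{(ii)}\quad R_\beta(r)\ge\min\Big\{\frac r2,\ \frac{\sigma mB}{\sqrt{K_\eta}}\Big\}.
$$

*In particular, $R_\psi(r)\ge b_\psi$ for $r\ge2b_\psi$, and $R_\beta(r)\ge b_\beta$ for $r\ge2b_\beta$.*

As in the original bounds, larger transfer factors make the right-hand sides smaller. With $n$ records per source, part (i) improves the order from $n^{-1}$ to $n^{-1/2}$. Part (ii) gains a factor of at least $B^{3/2}\sqrt{m/L}$. Appendix B gives the proof.

### 4.3 Removing the Symmetry

There are two natural ways to rule out the reflection. One is to show the confounders to the estimator. The other is to choose one parameter $\theta(P)$ for each distribution $P$ and to measure the error from that choice. The main bound survives both.

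**Lemma 3 (Without the reflection).** *Consider model (1), and let $N=\sum_s n_s(\sum_v\lambda^{s,v})^2$.*

**(i)** *If the confounders are observed as well, the minimax risk over $\|\theta\|_2\le r$ is at least*

$$
\min\Big\{\frac r2,\ \frac{\sigma_x mB\sqrt{d_x}}{2\sqrt{K_\lambda}}\Big\}.
$$

*This is at least $b_\theta$ if $r\ge2b_\theta$ and $N\ge L/\sigma_x^2$.*

**(ii)** *Let the confounders be hidden, let $\mathcal P$ be the set of all laws $P_\theta$, and suppose $\omega_1\ne0$. For any map $P\mapsto\theta(P)$ satisfying $P_{\theta(P)}=P$,*

$$
\inf_{\hat\theta}\sup_{P\in\mathcal P}\mathbb E_P\|\hat\theta-\theta(P)\|_2=\infty .
$$

The condition on $N$ in (i) is weaker than the condition $N\ge(2/\sigma_y^2+1/\sigma_x^2)L$ in the original proof. The condition in (ii) holds almost surely when the frequencies are drawn from a spectral density. Appendix C gives the proof.

## 5 Conclusion

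The main lower bound for CausalRFF follows from the oddness of the sine and the symmetry of the Gaussian prior. The auxiliary bounds follow from one classical hypercube calculation. Since the latent coefficients cannot be recovered uniformly, a natural next step is to find how the transfer factors affect the minimax risk of the treatment effects themselves.

---

# Appendix

## A Proof of Lemma 1

*Proof.* By monotonicity in $r$, it suffices to treat $r<\infty$. The subtraction formula for the sine gives a unit vector $e\in\mathbb R^{2B}$ with

$$
e^\top\phi(z)=B^{-1/2}\sin\big(\omega_1^\top(z-\mu)\big).
$$

Its entries are $-\sin\omega_1^\top\mu$ in position $1$, $\cos\omega_1^\top\mu$ in position $B+1$, and zero elsewhere.

Let $\theta$ have one block equal to $re$ and all other blocks zero, so that $\|\theta\|_2=r$. Every $f_c^s$ is then a multiple of this sine. It changes sign when $z$ is replaced by $2\mu-z$, and also when $\theta$ is replaced by $-\theta$. Making both replacements in (1), with the same noises, leaves every record unchanged. Since $2\mu-z$ has the same law as $z$, we get $P_\theta=P_{-\theta}$.

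Hence every estimator satisfies

$$
\mathbb E_\theta\|\hat\theta-\theta\|_2+\mathbb E_{-\theta}\|\hat\theta+\theta\|_2
=\mathbb E_\theta\big[\|\hat\theta-\theta\|_2+\|\hat\theta+\theta\|_2\big]\ge 2r .
$$

So $R_\theta(r)\ge r$. The estimator $\hat\theta=0$ gives equality. ∎

## B Proof of Lemma 2

We use Pinsker's inequality, $\mathrm{TV}(P,Q)\le\sqrt{D_{\rm KL}(P\|Q)/2}$, where $\mathrm{TV}(P,Q)=1-\int\min(dP,dQ)$ (Tsybakov 2009, Lemma 2.5). Also, integrating the triangle inequality against $\min(dP,dQ)$ gives, for any statistic $U$ and any points $p,q$,

$$
\mathbb E_P\|U-p\|_2+\mathbb E_Q\|U-q\|_2\ge\|p-q\|_2\,\big(1-\mathrm{TV}(P,Q)\big).
\tag{3}
$$

### B.1 A Regression Inequality

**Lemma 4.** *Let $Q_\alpha=\mathsf N(\alpha,\tau^2)$, or let $Q_\alpha=\mathsf{Bern}(\varphi(\alpha))$ and $\tau=2$. Suppose we observe a design whose law does not depend on $h\in\mathbb R^D$, and which determines vectors $a_i\in\mathbb R^D$ with $\sum_i\|a_i\|_2^2\le K$. Given the design, we observe independent responses with laws $Q_{a_i^\top h}$. Then*

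$$
\inf_{\hat h}\sup_{\|h\|_2\le r}\mathbb E_h\|\hat h-h\|_2\ge\min\Big\{\frac r2,\ \frac{\tau D}{4\sqrt K}\Big\}.
$$

*Proof.* In both families, $D_{\rm KL}(Q_\alpha\|Q_{\alpha'})\le(\alpha-\alpha')^2/(2\tau^2)$. For Gaussians this is an equality. For Bernoulli laws the divergence is $A(\alpha')-A(\alpha)-A'(\alpha)(\alpha'-\alpha)$ with $A(\alpha)=\log(1+e^\alpha)$, and $A''\le1/4$.

By shrinking the ball, we may assume $r\le\tau D/(2\sqrt K)$. Put $t=r/\sqrt D$ and $K_j=\mathbb E\sum_i a_{ij}^2$. The cube $\{-t,t\}^D$ lies in the ball. If two of its points $h,h'$ differ only in coordinate $j$, adding the conditional divergences of the responses gives $D_{\rm KL}(P_h\|P_{h'})\le2t^2K_j/\tau^2$. By (3) and Pinsker's inequality,

$$
\mathbb E_h|\hat h_j-h_j|+\mathbb E_{h'}|\hat h_j-h'_j|\ge2t\big(1-t\sqrt{K_j}/\tau\big).
$$

Average over the cube and sum over $j$. Cauchy–Schwarz gives $\|\cdot\|_2\ge\|\cdot\|_1/\sqrt D$ and $\sum_j\sqrt{K_j}\le\sqrt{DK}$, so

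$$
2^{-D}\sum_h\mathbb E_h\|\hat h-h\|_2
\ge\frac t{\sqrt D}\Big(D-\frac{t\sqrt{DK}}\tau\Big)
=r\Big(1-\frac{r\sqrt K}{\tau D}\Big)\ge\frac r2 .\qquad∎
$$

In the comparisons below we use $L\le\sqrt m\le m$, which follows from $\log(2x)\le x$.

### B.2 Proof of Part (i)

Apply Lemma 4 with the vectors $\Phi_\gamma^s(x_i^s)$ and $(D,K,\tau)=(2mB,K_\gamma,2)$. This gives the first inequality of Lemma 2.

To compare it with $b_\psi$, put $M=\sum_s n_s\sum_v\gamma^{s,v}$. Then $M\ge K_\gamma$ and $M\ge m\ge L^2$, so

$$
\frac{mB}{\sqrt{K_\gamma}}\ge\frac{mB}{\sqrt M}\ge\frac{mBL}{M}=256B\,b_\psi .\qquad∎
$$

### B.3 Proof of Part (ii)

Apply Lemma 4 with the vectors $\big((1-w_i^s)\Phi_\eta^s(x_i^s),\ w_i^s\Phi_\eta^s(x_i^s)\big)$ and $(D,K,\tau)=(4mB,K_\eta,\sigma)$. This gives the second inequality of Lemma 2.

Since $K_\eta\le\sum_s n_s(\sum_v\eta^{s,v})^2$,

$$
\frac{\sigma mB}{\sqrt{K_\eta}}\ge2^{9/2}B^{3/2}\sqrt{m/L}\;b_\beta\ge b_\beta .\qquad∎
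$$

## C Proof of Lemma 3

### C.1 Proof of Part (i)

Set the treatment and outcome blocks to zero. The law of the variables $(z_i^s,w_i^s,y_i^s)$ then does not depend on the remaining blocks, and we take these variables as the design. The coordinates of the proxies are the responses. Lemma 4 with $(D,K,\tau)=(2mBd_x,\ d_xK_\lambda,\ \sigma_x)$ gives the stated minimum.

If $\sigma_x^2\ge L/N$, then $K_\lambda\le N$, $4d_x\ge d_x+3$ and $m\ge L$ give

$$
\frac{\sigma_xmB\sqrt{d_x}}{2\sqrt{K_\lambda}}
\ge\frac{mB\sqrt{d_xL}}{2N}
\ge\frac{B\sqrt{m(d_x+3)}\,L}{4N}=16B^{3/2}b_\theta .\qquad∎
$$

### C.2 Proof of Part (ii)

A Gaussian characteristic function never vanishes. So one of the two coordinates of $\phi$ with frequency $\omega_1$, call it $g$, has $\mathbb Eg(z)\ne0$.

For $T>0$, let $P^T$ be the law of the data when the coefficient of $g$ in every block $\theta_{x1}^v$ is $T$ and all other coefficients are zero. With $\ell_s=\sum_v\lambda^{s,v}$, the first proxy coordinate at source $s$ is then $T\ell_s\,g(z)+\epsilon_1$. No other observed variable depends on $T$ or $z$.

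For any two parameters $\theta,\theta'$, the means of this coordinate differ by at most $\ell_s\|\theta-\theta'\|_2$. Therefore

$$
\|\theta(P^{2T})-\theta(P^T)\|_2\ge T\,|\mathbb Eg(z)| .
$$

Since $\omega_1\ne0$, both $g(z)$ and $2g(z)$ have positive densities on $(-B^{-1/2},B^{-1/2})$. The laws of the finite arrays $(g(z_i^s))_{s,i}$ and $(2g(z_i^s))_{s,i}$ can therefore be coupled to agree with some probability $\kappa>0$, which does not depend on $T$. Using the same noises on both sides gives $1-\mathrm{TV}(P^T,P^{2T})\ge\kappa$.

By (3), every estimator has risk at least $\kappa T|\mathbb Eg(z)|/2$ at one of these two laws. Let $T\to\infty$. ∎

## D Further Cases of the Bounds

**Binary variables in the latent model.** For binary outcomes and proxies, Appendix I of Vo et al. (2022) states the bound

$$
\frac{3mL}{128\sum_s n_s\sum_v\lambda^{s,v}} .
$$

The proof in Appendix A does not use the form of the response distributions. So $R_\theta(r)=r$ for any mixture of binary and continuous variables, and this bound holds as soon as $r$ reaches it.

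**Binary outcomes in the auxiliary model.** The same appendix states the bound $mL/(32\sqrt2\,M')$, where $M'=\sum_s n_s\sum_v\eta^{s,v}$. Taking $\tau=2$ in B.3 gives

$$
R_\beta(r)\ge\min\Big\{\frac r2,\ \frac{2mB}{\sqrt{K_\eta}}\Big\}.
$$

As in B.2, the second term is at least $2mBL/M'$. The stated bound follows once $r$ is at least twice its value.

**Other feature maps.** The original calculations use only $\|\phi\|_2\le2B$. For any feature map with this property, Lemma 4 applies with $K$ multiplied by $4B^2$. This divides the second terms of the minima in Lemmas 2 and 3(i) by $2B$. The margins in B.2, B.3 and C.1 all exceed $2B$, so the conclusions of those lemmas about $b_\psi$, $b_\beta$ and $b_\theta$ still hold.
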